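# Error Bounds for the Mean Field Capacity of Large WDM Passive Optical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upstream channel of a WDM passive optical network is a polling system in which $L$ wavelengths serve $N$ optical network units. Antunes, Fricker, Robert and Roberts computed its capacity under a mean field assumption. We remove this assumption in two cases with positive switch overhead. Both have random polling, one transmitter per unit, independent traffic, and $L/N$ bounded away from 0 and 1. In the first, arrivals are general stationary ergodic processes, each unit has one queue and sends at most one packet per visit, and packet times and overheads are exponential with common means. In the second, arrivals are Poisson, units of finitely many types have several queues, different grants and phase-type times, and $L/N$ is below a constant that depends on the types. In both cases the mean field equations give the stability threshold and throughput of every queue to within $O(N^{-1/2})$, even when other queues are overloaded. Without overhead we obtain an exponentially small error for general independent stationary ergodic traffic whose total load is at most a fixed fraction of $L$.

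## 1. Introduction

In a passive optical network (PON), $N$ optical network units (ONUs) send traffic over a shared fibre. With wavelength division multiplexing (WDM), the fibre carries $L$ wavelengths, which visit the ONUs in turn. An ONU can use only as many wavelengths as it has transmitters. Each of its queues may send a limited grant per visit, and each visit costs a switch overhead. The traffic capacity is the set of loads for which the queues remain stable.

Antunes, Fricker, Robert and Roberts [1] gave a formula for this capacity. Suppose that each ONU has one transmitter. Let queue $j$ of ONU $i$ have load $\rho_{ij}$ and grant $d_{ij}$, let $\rho_i=\sum_j\rho_{ij}$, and let $\Delta_i$ be the overhead. Their Proposition 5 gives stability when, for some $\theta>0$,

$$
\rho_i+\frac{\rho_{ij}}{d_{ij}}(\Delta_i+\theta)<1\ \text{ for all } i,j,
\qquad
\sum_i\frac{\theta(1-\rho_i)}{\theta+\Delta_i}=N-L. \tag{1}
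$$

The second relation combines their equations (3) and (4). The result *assumes* that the vacations of the ONUs are i.i.d. with mean $\theta$. The mean field property is proved in [1] on finite time intervals, for identical queues with Poisson arrivals, exponential service and no overhead. General traffic and positive overhead are left open there.

We prove that (1) describes the stability region of the finite network up to $O(N^{-1/2})$ in each load. We assume random polling, independent traffic and one of two hypotheses, stated precisely in Section 2:

- Hypothesis (A) allows general stationary ergodic arrivals and any ratio $L/N$ bounded away from 0 and 1. It requires one queue per ONU, one-packet grants and common exponential times.
- Hypothesis (B) allows several queues per ONU, heterogeneous grants and overheads, and phase-type times. It requires Poisson arrivals, finitely many ONU types, and $L/N$ bounded away from 0 and below a constant.

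Under either hypothesis the error bound is uniform in the loads and extends to overloaded networks. The mean field assumption itself follows as a corollary.

**Related work.** Fricker and Jaïbi [4] and Down [5] give stability conditions for multiserver polling with grant limits or with server limits. The combination is treated by mean field approximation in [1, 3], and is presented as an open problem, with a conjecture, in [2]. We know of no earlier proof of (1) with positive overhead.

The closest theorem of the same kind is that of Bordenave, McDonald and Proutière [6]. They show that the stability region of slotted Aloha converges to its mean field approximation, for finitely many classes of Markov modulated traffic and without a rate. Cecchi *et al.* [7] justify a stationary mean field limit for CSMA on a complete interference graph. Generator comparison gives convergence rates for mean field models over finite horizons [9], and in steady state when the limiting dynamics are known to be stable [8].

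*Method.* We also compare generators, but only with those of isolated ONUs. We bound the total future effect of one extra visit to an ONU, and show that the network damps fluctuations of the visit rate more than these effects amplify them. This is a small gain argument in the sense of control theory [13]. We borrow the saturation of subsets of queues from the study of interacting queues [10], the backward construction from Loynes [11], and stationary regimes on an enlarged space from [12].

Section 2 defines the model. Section 3 gives the capacity results, using a mean field estimate that is proved in Section 4. Section 5 examines the order of this estimate and Section 6 concludes.

## 2. The multiserver polling system

### 2.1. Notation and assumptions

Except in Section 3.1, each ONU has one transmitter. Let $q_{ij}$ be the number of packets waiting in queue $(i,j)$. A visit to ONU $i$ begins by taking $q_{ij}\wedge\ell_{ij}$ packets from each of its queues, where $\ell_{ij}\ge1$. It transmits them and then incurs an overhead. The wavelength next chooses uniformly among the

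$$K=N-L+1$$

ONUs that have no other wavelength, including the one it has just served.

Packet times and overheads are mutually independent, independent of the arrivals, and have phase-type laws on $(0,\infty)$ with means $b_{ij}$ and $\Delta_i$. We put $d_{ij}=\ell_{ij}b_{ij}$. The *type* of an ONU consists of its number of queues, its limits $\ell_{ij}$ and these laws. Types belong to a fixed finite set $\mathcal T$. Traffic is not part of the type.

The arrival processes $A_1,\dots,A_N$ of the ONUs are independent and stationary, and $A=(A_i)$ is ergodic. Batches are allowed. Queue $(i,j)$ has a finite arrival rate $\lambda_{ij}$ and load $\rho_{ij}=\lambda_{ij}b_{ij}$.

Fix $\epsilon>0$. The two hypotheses are as follows.

**(A)** Each ONU has one queue, with $\ell_{i1}=1$. Packet times are exponential with a common mean $d$, overheads are exponential with a common mean $\Delta$, and $\epsilon\le L/N\le1-\epsilon$.

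**(B)** The queues have independent Poisson arrivals, and $\epsilon\le L/N\le\alpha$. The constant $\alpha\in(0,1/2]$ depends only on $\mathcal T$ and is chosen in Section 4.3.

Positive constants $c,C$, and the constants in $O(\cdot)$, depend only on $\mathcal T$ and $\epsilon$.

A visit is a transient Markov chain on a finite set $\Sigma$ of phases, determined by $\mathcal T$. Its initial law depends on the type and on $q_i\wedge\ell_i$. In phase $\sigma$, let $e(\sigma)$ be the rate at which the visit ends and $m(\sigma)$ its mean remaining duration. An ONU with no wavelength is *free* and has phase $\mathsf F$, with $e(\mathsf F)=m(\mathsf F)=0$.

The state of the network is $X=(X_i)$, where $X_i=(q_i,\sigma_i)$. Each of the $N-L$ free ONUs is visited at rate

$$U=\frac1K\sum_i e(\sigma_i)=O(1).$$

### 2.2. Equilibria

We allow infinite queue lengths, which makes the state space compact. Let $\vartheta_t$ denote the time shift. Then $(X(t),\vartheta_tA)$ is a Markov process, whose second coordinate is given the vague topology. Under (B), $X$ is itself Markov and we omit this coordinate.

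A *stationary regime* is an invariant law under which $A$ has its given distribution. The *carried load* $\varphi_{ij}$ is $b_{ij}$ times the mean rate at which packets leave queue $(i,j)$. An *equilibrium* is a limit point, as $T\to\infty$, of

$$\frac1T\int_0^T\operatorname{Law}(X(t),\vartheta_tA)\,dt$$

for some finite initial state.

A queue is *stable* if it is almost surely finite in every equilibrium. Equivalently, the time averages of its law are tight. It is *saturated* if it is almost surely infinite in every equilibrium.

**Proposition 1.** *Equilibria exist. In an equilibrium, let $\mathcal S$ be the random set of infinite queues. Conditioning on any value $S$ of positive probability gives a stationary regime. Its carried loads $\varphi_{ij}(S)$ satisfy*

$$
\mathbb E\big[\mathbf 1_{\{(i,j)\in\mathcal S\}}(\varphi_{ij}(\mathcal S)-\rho_{ij})\big]\le0. \tag{2}
$$

*Proof.* The time averages are tight, because the first coordinate lies in a compact space and the second has a fixed law. Phase changes occur at bounded rate. Hence the time-$t$ transition kernel is weakly continuous at every point whose arrival sequence has no atom at $0$ or $t$. These points have full measure under any limit, so every limit is invariant by the Krylov–Bogoliubov argument.

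The set $\mathcal S$ is constant in time, so the conditional laws are invariant too. The conditional law of $A$ is shift invariant and absolutely continuous with respect to its original law. By ergodicity the two are equal.

Let $f_M$ be the expected increment of $(q_{ij}-M)^+$ over one time unit, as a function of the initial point. Where $q_{ij}=\infty$, define it as the expected number of arrivals minus departures. This function is almost everywhere continuous. It is bounded in absolute value by $A_{ij}((0,1])+C$ under (A), and by $\lambda_{ij}+C$ under (B).

From a finite initial state, the time averages of $\mathbb Ef_M$ telescope and have nonnegative lower limit. By uniform integrability, $f_M$ has nonnegative mean in equilibrium. As $M\to\infty$, $f_M$ tends to zero wherever $q_{ij}$ is finite. Dominated convergence gives (2). ∎

## 3. Large system asymptotics

### 3.1. No switch overhead

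Without overhead, none of the distributional hypotheses is needed. In this subsection, work reaches the ONUs as independent stationary marked point processes that are jointly ergodic. Their loads are $\rho_i$, with sum $\rho$.

ONU $i$ has $t_i\le\bar t$ transmitters, and its workload $W_i$ is served at rate at most $t_i$. The total service rate is $\min(L,Z)$, where $Z=\sum_it_i\mathbf 1_{\{W_i>0\}}$. For $t_i=1$, this covers every non-idling polling order, with any number of queues and any grants. In particular it covers the model of [1, Section 5].

**Proposition 2.** *Suppose that $\rho+\bar t\le L$, and put*

$$\varepsilon_N=\bar t\sqrt N\exp\Big(-\frac{2(L-\rho-\bar t)^2}{N\bar t^{\,2}}\Big).$$

*If $\rho_i<t_i-\varepsilon_N$ for all $i$, then the workloads are tight from any finite initial state. The long-run fraction of time during which $Z>L$ is at most $\varepsilon_N$.*

*Proof.* Let $W_i^0$ be the stationary workload of ONU $i$ when it is served alone at rate $t_i$ [11]. Put $\xi_i=t_i\mathbf 1_{\{W_i^0>0\}}$ and $Z^0=\sum_i\xi_i$. The $\xi_i$ are independent, lie in $[0,\bar t]$ and have means $\rho_i$. Integrating Hoeffding's bound $\mathbb P(Z^0-\rho\ge y)\le e^{-2y^2/(N\bar t^2)}$ gives

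$$\mathbb E(Z^0+\bar t-L)^+\le\varepsilon_N.$$

By some finite time $T_0$, each $W_i^0$ has vanished at least once. From then on $W_i\ge W_i^0$ and $Z\ge Z^0$. The excess $V=\sum_i(W_i-W_i^0)\ge0$ satisfies $\dot V=Z^0-\min(L,Z)$. Therefore

$$\dot V+\mathbf 1_{\{Z>L\}}\le(Z^0+1-L)^+ .$$

The ergodic theorem gives the second assertion.

While $W_i>0$, we have $Z\ge Z^0+t_i-\xi_i$, and so

$$\dot V\le g_i:=\xi_i-t_i+(Z^0+\bar t-L)^+,\qquad \mathbb Eg_i<0.$$

For large $T$, the variable $G=\max_i\int_0^Tg_i\,dt$ has negative mean. Choose such a $T$ for which $\vartheta_T$ is ergodic, which excludes only countably many values.

If $V(t)>N\bar tT$, some $W_i$ stays positive on $[t,t+T]$. Otherwise $V(t+T)\le2N\bar tT$. Thus, for $t\ge T_0$,

$$V(t+T)\le\max\{2N\bar tT,\ V(t)+G\circ\vartheta_t\}.$$

Iterating gives

$$V(t)\le2N\bar tT+\sup_{[T_0,T_0+T]}V+\sup_{n\ge0}\sum_{k=1}^nG\circ\vartheta_{t-kT}.$$

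The last term is finite and its law does not depend on $t$. This proves tightness. ∎

### 3.2. Limited service with switch overhead

We return to the model of Section 2. For a set $S$ of queues, let $\rho^S_{ij}=\infty$ on $S$ and $\rho^S_{ij}=\rho_{ij}$ elsewhere. Define $\nu_i^S(\theta)$ as the solution $\nu$ of

$$
(\theta+\Delta_i)\nu+\sum_j\min(\rho^S_{ij},d_{ij}\nu)=1. \tag{3}
$$

This is the time balance of an ONU with visit rate $\nu$ and mean vacation $\theta$. The function $\nu_i^S(\theta)$ decreases in $\theta$. By (3), $\theta\nu_i^S(\theta)$ therefore increases, from 0 to 1. So there is a unique $\theta_S$ such that

$$
\theta_S\sum_i\bar\nu_i^S=N-L,\qquad\text{where }\bar\nu_i^S=\nu_i^S(\theta_S). \tag{4}
$$

Let $\Delta_{\min}$ be the minimum of $\Delta_i$ over the types, and $D$ the maximum of $\Delta_i+\sum_jd_{ij}$. Since $(\theta+D)^{-1}\le\nu_i^S(\theta)\le(\theta+\Delta_{\min})^{-1}$,

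$$
\Delta_{\min}\frac{N-L}{L}\le\theta_S\le D\,\frac{N-L}{L}. \tag{5}
$$

We use two more consequences of (3) and (4).

- Increasing the loads or enlarging $S$ can only increase $\theta_S$ and decrease $\bar\nu_i^S$.
- For $0<\theta\le1+D/\epsilon$, the slopes of $-\nu_i^S(\theta)$ and $\theta\nu_i^S(\theta)$ lie between $c$ and $C$.

Put $\theta^*=\theta_\emptyset$. The mean field capacity of queue $(i,j)$ is $c_{ij}=d_{ij}\bar\nu_i^\emptyset$.

**Theorem.** *Assume (A) or (B). There is a constant $C$, depending only on $\mathcal T$ and $\epsilon$, such that the following hold for all $N$ and all loads.*

1. *Every queue with $\rho_{ij}<c_{ij}-C/\sqrt N$ is stable.*
2. *Every queue with $\rho_{ij}>c_{ij}+C/\sqrt N$ is saturated.*
3. *In every equilibrium,*

$$
\max_{i,j}\big|\varphi_{ij}-\min(\rho_{ij},c_{ij})\big|\le\frac C{\sqrt N},
\qquad
\mathbb E\Big|U-\frac1{\theta^*}\Big|\le\frac C{\sqrt N}.
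$$

The proof occupies Sections 3.3 and 4. We first note two consequences.

**Corollary 1.** *Assume (A) or (B). If the loads $\rho_{ij}+2C/\sqrt N$ satisfy (1), then all queues are stable, and for Poisson arrivals $X$ is an ergodic Markov chain. Conversely, if all queues are stable, the loads $(\rho_{ij}-2C/\sqrt N)^+$ satisfy (1).*

*Proof.* Substituting $\nu=(1-\rho_i)/(\theta+\Delta_i)$ in (3) and (4) shows that (1) is equivalent to $\rho_{ij}<c_{ij}$ for all $i,j$. The $c_{ij}$ are nonincreasing in the loads, so both implications follow from the theorem.

For Poisson arrivals, an equilibrium with finite queues gives an invariant probability for $X$. A fixed state with empty queues is accessible from all finite states, so the chain is ergodic. ∎

**Corollary 2.** *Assume (A) or (B), and consider $k\le\sqrt N$ ONUs in an equilibrium. Take copies with the same initial states and arrivals, whose vacations are instead i.i.d. exponential with mean $\theta^*$. The two systems can be coupled to agree on $[0,T]$ with probability $1-O(kT/\sqrt N)$.*

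*Proof.* Wavelengths move from a chosen ONU to a chosen ONU at total rate $O(k^2/N)$. While the systems agree, their transition rates therefore differ in total by at most $k|U-1/\theta^*|+O(k^2/N)$. Couple the transitions maximally and apply part 3 of the theorem. ∎

### 3.3. Local stability

The following estimate takes the place of the mean field assumption. It is proved in Section 4.

**Proposition 3.** *Assume (A) or (B). In every stationary regime whose set of infinite queues is a fixed set $S$,*

$$\mathbb E|U-1/\theta_S|=O(N^{-1/2}).$$

*Proof of the theorem.* **Step 1: visit rates.** Consider a regime as in Proposition 3, and let $v_i$ be the rate of visits to ONU $i$. Then

$$v_i=\mathbb E[U\mathbf 1_{\{\sigma_i=\mathsf F\}}]+O(1/N)=\mathbb P(\sigma_i=\mathsf F)/\theta_S+O(N^{-1/2}).$$

Stationarity of $m(\sigma_i)$ gives $\mathbb P(\sigma_i\ne\mathsf F)=\Delta_iv_i+\sum_j\varphi_{ij}(S)$.

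An infinite queue carries $d_{ij}v_i$. A finite queue is stationary with integrable increments, which must have mean zero, so it carries $\rho_{ij}\le d_{ij}v_i$. Hence $v_i$ solves (3) at $\theta_S$ up to $O(N^{-1/2})$. For some constant $C_0$,

$$
\varphi_{ij}(S)=\min(\rho_{ij}^S,d_{ij}v_i),\qquad|v_i-\bar\nu_i^S|\le C_0/\sqrt N. \tag{6}
$$

**Step 2: a margin.** Put $\eta=C_1/\sqrt N$. The constant $C_1$ is chosen at the end of Step 3, and no constant before that point depends on it. We may assume $\eta\le1$. Otherwise $N$ is bounded, and the theorem is trivial for large $C$ because $\varphi_{ij}$, $c_{ij}$, $U$ and $1/\theta^*$ are bounded. Define

$$S_0=\{(i,j):\rho_{ij}\ge d_{ij}\nu_i^\emptyset(\theta^*+\eta)\},\qquad\theta=\theta_{S_0},\qquad\nu_i=\bar\nu_i^{S_0}.$$

By construction, $\nu_i^{S_0}(\theta^*+\eta)=\nu_i^\emptyset(\theta^*+\eta)$. The slope bounds give

$$(\theta^*+\eta)\sum_i\nu_i^{S_0}(\theta^*+\eta)\ge N-L+cN\eta,$$

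and then $\theta\le\theta^*+\eta-c\eta$. Consequently, for some $c_1>0$,

$$
\rho_{ij}/d_{ij}\le\nu_i-c_1\eta\qquad\text{for all }(i,j)\notin S_0. \tag{7}
$$

**Step 3: infinite queues outside $S_0$ would drain.** We show that, for every $S\not\subset S_0$,

$$
\sum_{(i,j)\in S\setminus S_0}\frac{\varphi_{ij}(S)-\rho_{ij}}{\theta+\Delta_i}>0. \tag{8}
$$

Let $\theta'\ge\theta$ and $\nu_i'\le\nu_i$ solve (3) and (4) for the set $S\cup S_0$. Let $I$ be the set of ONUs with a queue in $S\setminus S_0$, and put

$$z_i=\sum_{j:(i,j)\in S\setminus S_0}(d_{ij}\nu_i'-\rho_{ij}),\qquad z=\sum_i\frac{z_i}{\theta+\Delta_i}.$$

Subtract (3) for $S_0$ from (3) for $S\cup S_0$. The queues of $S\setminus S_0$ contribute $z_i$, and the other queues contribute nonpositive terms. Thus, for every $i$,

$$
z_i\ge(\theta+\Delta_i)\nu_i-(\theta'+\Delta_i)\nu_i'. \tag{9}
$$

Since $\theta\sum_i\nu_i=\theta'\sum_i\nu_i'$, it follows that

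$$
z\ge\sum_i\nu_i'\Big(\frac{\theta'}\theta-\frac{\theta'+\Delta_i}{\theta+\Delta_i}\Big)\ge cN(\theta'-\theta). \tag{10}
$$

Let $i\in I$. If $\nu_i-\nu_i'\le c_1\eta/2$, then (7) gives $z_i\ge c\eta$. Otherwise (9) gives $z_i\ge c\eta-C(\theta'-\theta)$. Hence $z\ge c|I|\eta-CN(\theta'-\theta)$. Together with (10), this gives $z\ge c|I|\eta$.

By (6) and $\bar\nu_i^S\ge\nu_i'$, the sum in (8) is at least $z-O(|I|/\sqrt N)$. It is positive when $C_1$ is large enough.

**Step 4: conclusion.** Take an equilibrium. Divide (2) by $\theta+\Delta_i$ and sum over $(i,j)\notin S_0$. In view of (8), $\mathcal S\subset S_0$ almost surely. Every queue of $S_0$ has $\rho_{ij}\ge c_{ij}-O(\eta)$, which proves part 1.

For $S\subset S_0$, monotonicity gives

$$\theta^*\le\theta_S\le\theta^*+\eta,\qquad\nu_i^\emptyset(\theta^*+\eta)\le\bar\nu_i^S\le\bar\nu_i^\emptyset.$$

Proposition 3 and (6) now give part 3, even conditionally on $\mathcal S$. Under the condition of part 2, we then have $\varphi_{ij}(\mathcal S)<\rho_{ij}$, which forces $(i,j)\in\mathcal S$. ∎

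## 4. Proof of the mean field estimate

Fix a regime as in Proposition 3. Write $\theta=\theta_S$ and $u=1/\theta$. By (5), $c\le u\le C$.

### 4.1. Comparison with isolated ONUs

The *isolated* ONU $i$ is visited at the constant rate $u$ while it is free. Its queues in $S$ are infinite and its other queues are finite. Let $o$ be the free state in which those other queues are empty.

Let $\mathcal G$ be the generator of the network. Let $\mathcal A$ and $P_{s,t}$ be the generator and transition operators of an isolated ONU, whose index we suppress. Under (A) these are taken conditionally on $A$: arrivals are deterministic shifts, and the generators describe the motion between them. Under (B) we do not condition, and the generators include the arrivals.

For $x=(q,\sigma)$, let $x^+$ be the state obtained by starting a visit from $(q,\mathsf F)$. Expressions in $x^+$ are averaged over its initial phase. Put $\nabla f(x)=f(x^+)-f(q,\mathsf F)$. For a function of one ONU,

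$$
\mathcal Gf(X_i)=\mathcal Af(X_i)+\Big[(U-u)\mathbf 1_{\{\sigma_i=\mathsf F\}}+\frac{e(\sigma_i)}K\Big]\nabla f(X_i). \tag{11}
$$

The term in $1/K$ accounts for a wavelength that returns immediately. Define the *response* of a function $h$ by

$$R_sh(x,x')=\int_s^\infty|P_{s,t}h(x)-P_{s,t}h(x')|\,dt,\qquad R=R_0.$$

**Proposition 4.** *Suppose that functions $h_i$ satisfy $|h_i|\le C$ and $R_sh_i(x,x')\le C(1+|q-q'|)$, and that $\mathbb EP_{0,t}h_i(o)\to\bar h_i$ as $t\to\infty$. Then*

$$
\mathbb E\Big|\sum_i(h_i(X_i)-\bar h_i)\Big|\le\mathbb E\Big[|U-u|\sum_{i\ \mathrm{free}}Rh_i(X_i,X_i^+)\Big]+O(\sqrt N).
$$

*Proof.* Fix $t$ and apply Dynkin's formula to $s\mapsto\sum_iP_{s,t}h_i(X_i(s))$. Under (A), this process does not jump at arrival times. By (11),

$$
\begin{aligned}
\sum_ih_i(X_i(t))={}&\sum_iP_{0,t}h_i(X_i(0))+M^t\\
&+\int_0^t\sum_i\Big[(U(s)-u)\mathbf 1_{\{\sigma_i(s)=\mathsf F\}}+\frac{e(\sigma_i(s))}K\Big]\nabla P_{s,t}h_i(X_i(s))\,ds,
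\end{aligned}
$$

where $M^t$ is the terminal value of a martingale. Subtract $\sum_i\bar h_i$, take absolute values and expectations, average over $t\in[0,T]$, and let $T\to\infty$. We treat the three terms in turn.

*The initial term.* Responses are finite, so bounded convergence lets us replace $X_i(0)$ by $o$. The variables $P_{0,t}h_i(o)$ are bounded and independent, and their means tend to $\bar h_i$. This term contributes $O(\sqrt N)$.

*The martingale.* Transitions occur at total rate $O(N)$. Under (B) this includes the arrivals to finite queues, whose loads are at most 1. A transition changes at most two ONUs, each from some $x$ to some $x'$ with $|q-q'|=O(1)$. The squared jump is at most $C$ times the sum of the corresponding differences $|P_{s,t}h_i(x)-P_{s,t}h_i(x')|$. Each difference has integral $O(1)$ over $t\ge s$. By Fubini's theorem, $\int_0^T\mathbb E(M^t)^2dt=O(NT)$. This term contributes $O(\sqrt N)$.

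*The integral.* By Fubini's theorem and stationarity, its contribution is at most the expectation on the right of the claimed inequality, plus $O(N/K)=O(1)$. ∎

### 4.2. General arrivals

Assume (A). Put $\mu=1/d$, $\gamma=1/\Delta$ and $r=d/(\theta+d+\Delta)$. We use three visit phases: $\mathsf D$ for data, $\mathsf O$ for the overhead that follows data, and $\mathsf E$ for the overhead of an empty visit. Define

$$h_0=\mathbf 1_{\{(0,\mathsf F)\}},\qquad h_1=h_0+\mathbf 1_{\mathsf E}.$$

Let $\tau_i$ be the time of the first arrival to ONU $i$ after time 0, and put $\zeta_i=e^{-(u+\gamma)\tau_i}$.

**Proposition 5.** *Both functions satisfy the hypotheses of Proposition 4, with limits*

$$\bar h_{1,i}=(1+u\Delta)\bar h_{0,i}=(1-\rho_i^S/r)^+.$$

*If $x$ is free and nonempty, then $Rh_0(x,x^+)\le\theta$ and $Rh_1(x,x^+)\le\theta$. If $x=(0,\mathsf F)$, then*

$$Rh_0(x,x^+)\le\frac1{u+\gamma},\qquad Rh_1(x,x^+)\le2\Delta\zeta_i.$$

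*Proof.* For an infinite queue, $h_0=0$ and phase $\mathsf E$ is never entered, so the claims are immediate. For a finite queue, put

$$\Phi(q,\sigma)=(\theta+d+\Delta)q+m(\sigma).$$

Then

$$
\mathcal A\Phi=-1+(1+u\Delta)h_0. \tag{12}
$$

Identify $\mathsf O$ with $\mathsf E$ for the moment. The function $\Phi$ orders the states on a ladder,

$$(0,\mathsf F)<(0,\mathsf O)<(0,\mathsf D)<(1,\mathsf F)<\cdots.$$

An arrival moves the state three steps up, and every other transition moves it by one step. Drive two copies by the same arrivals and the same three Poisson clocks, of rates $u$, $\mu$ and $\gamma$. Copies that are one or two steps apart respond to different clocks, so the order is preserved.

Since $h_0$ is the indicator of the lowest state, $P_{s,t}h_0(x)-P_{s,t}h_0(x')$ has constant sign. Integrating the difference of (12) for the two copies gives

$$(1+u\Delta)R_sh_0(x,x')\le|\Phi(x)-\Phi(x')|.$$

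Moreover, $\partial_tP_{s,t}\mathbf 1_{\mathsf E}=uP_{s,t}h_0-\gamma P_{s,t}\mathbf 1_{\mathsf E}$. It follows that

$$
R_sh_1(x,x')\le|\Phi(x)-\Phi(x')|+\Delta|\mathbf 1_{\mathsf E}(x)-\mathbf 1_{\mathsf E}(x')|. \tag{13}
$$

These inequalities give all the response bounds except the last. For that one, start the copies at $(0,\mathsf F)$ and $(0,\mathsf E)$. Until $\tau_i$, both have $h_1=1$, and they merge at rate $u+\gamma$. With probability $\zeta_i$ they have not merged by $\tau_i$. In that case (13) bounds the remaining response by $2\Delta$.

It remains to find the limits. Start the ONU at $o$ at time $-t$. Its state at time 0 increases with $t$ to a limit, which by ergodicity is finite with probability 0 or 1. Thus $\mathbb EP_{0,t}h_0(o)$ decreases to the probability $p$ that this limit is $o$. For the ONU $Y$ started at $o$ at time 0, (12) gives

$$0\le\lim_{t\to\infty}\mathbb E\Phi(Y(t))/t=\rho_i/r-1+(1+u\Delta)p.$$

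If $p=0$, then $\rho_i\ge r$. If $p>0$, then $\Phi(Y(t))$ is tight. It is also at most $C(1+A_i((0,t]))$, so $\Phi(Y(t))/t$ is uniformly integrable and the displayed limit is zero. In both cases $(1+u\Delta)p=(1-\rho_i/r)^+$. Finally, the probability of phase $\mathsf E$ tends to $u\Delta p$. ∎

*Proof of Proposition 3 under (A).* Let $B$ and $G$ count the ONUs in phases $\mathsf D$ and $\mathsf O$, and let $J$ count the free nonempty ONUs. Put

$$\bar B=\sum_i\min(\rho_i^S,r),\qquad\bar J=\mu\theta\bar B,\qquad\bar G=\mu\Delta\bar B,$$

$$\beta=B-\bar B,\qquad g=G-\bar G,\qquad H_\kappa=\sum_i(h_\kappa(X_i)-\bar h_{\kappa,i})\quad(\kappa=0,1).$$

Equation (4) reads $L-\bar B=(N-L)u\Delta$. Since $U=\gamma(L-B)/K$,

$$
U-u=-\gamma\beta/K+O(1/N). \tag{14}
$$

We must therefore show that $\mathbb E|\beta|=O(\sqrt N)$.

**Step 1: the drift of $\beta$.** Counting ONUs gives

$$\sum_ih_0(X_i)=N-L-J,\qquad\sum_ih_1(X_i)=N-J-B-G.$$

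By Proposition 5 and (4), the barred quantities satisfy the same identities. Hence $J-\bar J=-H_\kappa-\kappa(\beta+g)$ for both values of $\kappa$. Since $\mathcal GB=UJ-\mu B+O(1)$, we obtain

$$
\mathcal G\beta=-\Big(\frac{\gamma J}K+\mu+\kappa u\Big)\beta-uH_\kappa-\kappa ug+O(1),\qquad\mathcal Gg=\mu\beta-\gamma g. \tag{15}
$$

Let $\psi(y)=\sqrt{N+y^2}$. Then $|\psi'|\le1$, $0\le\psi''\le N^{-1/2}$ and $y\psi'(y)\ge|y|-\sqrt N$. The process $\beta$ makes unit jumps at rate $O(N)$. Stationarity of $\psi(\beta)$ therefore gives $\mathbb E[\psi'(\beta)\mathcal G\beta]=O(\sqrt N)$, and likewise for $g$. Thus $\gamma\mathbb E|g|\le\mu\mathbb E|\beta|+O(\sqrt N)$, and

$$
\mathbb E\Big[\Big(\frac{\gamma J}K+\mu+\kappa u\Big(1-\frac\mu\gamma\Big)\Big)|\beta|\Big]\le u\,\mathbb E|H_\kappa|+O(\sqrt N). \tag{16}
$$

Let $Z=\sum_{i\notin S}\zeta_i\mathbf 1_{\{\sigma_i(0)=\mathsf F\}}$. Propositions 4 and 5, with (14), give

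$$
u\,\mathbb E|H_0|\le\mathbb E\Big[\Big(\frac{\gamma J}K+\frac{u\gamma}{u+\gamma}\Big)|\beta|\Big]+O(\sqrt N), \tag{17}
$$

$$
u\,\mathbb E|H_1|\le\mathbb E\Big[\Big(\frac{\gamma J}K+\frac{2uZ}K\Big)|\beta|\Big]+O(\sqrt N). \tag{18}
$$

When either bound is inserted in (16), the terms in $J$ cancel.

**Step 2: a bound on $Z$.** We claim that

$$
\mathbb E\Big(Z-\frac{Ku\gamma}{(u+\gamma)^2}\Big)^+=O(\sqrt N). \tag{19}
$$

Put $u_0=L/((d+\Delta)(N-L))$, so that $u_0\le u$ by (5). A data phase can start only when an overhead ends, so $\mathcal GB\le\gamma L-(\gamma+\mu)B$. Apply the argument of Step 1 to $y=B-\gamma L/(\gamma+\mu)$, with the test function $\psi(y^+)$. It gives $\mathbb Ey^+=O(\sqrt N)$, and hence

$$\mathbb E(u_0-U)^+=O(N^{-1/2}).$$

Each packet uses on average $d+\Delta$ of wavelength time, so $\sum_{i\notin S}\lambda_i\le L/(d+\Delta)\le Ku_0$. Also $\zeta_i\le\int_{(0,\infty)}e^{-(u+\gamma)t}A_i(dt)$. Therefore $\zeta=\sum_{i\notin S}\zeta_i$ has mean at most $Ku_0/(u+\gamma)$. By independence, its variance is at most $N$.

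Extend the stationary process to negative times and condition on $A$. For $s\le0$, put $Z(s)=\sum_{i\notin S}\zeta_i\mathbf 1_{\{\sigma_i(s)=\mathsf F\}}$, keeping the weights fixed. The drift of $Z(s)$ is at most

$$\gamma(\zeta-Z(s))-U(s)Z(s)\le\gamma\zeta-(\gamma+u_0)Z(s)+N(u_0-U(s))^+.$$

Variation of constants gives

$$Z\le\frac{\gamma\zeta}{\gamma+u_0}+N\int_{-\infty}^0e^{(\gamma+u_0)s}(u_0-U(s))^+ds+M,$$

where the martingale integral $M$ has second moment $O(N)$. Since $u_0/(\gamma+u_0)\le u/(\gamma+u)$, (19) follows.

**Step 3: conclusion.** Combine (16)–(19), using $|\beta|/K=O(1)$. For both values of $\kappa$ we get $k_\kappa\mathbb E|\beta|\le C\sqrt N$, where

$$k_0=\mu-\frac{u\gamma}{u+\gamma},\qquad k_1=\mu+u-\frac{u\mu}\gamma-\frac{2u^2\gamma}{(u+\gamma)^2}.$$

The coefficient $k_1$ is affine in $\mu$. At $\mu=0$ it is at least $u/2$. At $\mu=u\gamma/(u+\gamma)$ it equals $2u\gamma^2/(u+\gamma)^2$. It is therefore positive whenever $k_0\le0$.

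So $\max(k_0,k_1)$ is positive and continuous in $u$. It is bounded below on the compact range given by (5). Hence $\mathbb E|\beta|=O(\sqrt N)$. ∎

### 4.3. Heterogeneous ONUs

Assume (B). Here $\Gamma$ denotes constants that depend on $\mathcal T$ alone, and we write $P_t=P_{0,t}$.

By (5), $u\le\Gamma\alpha$ and $L/(N-L)\le\Gamma u$. Every ONU is thus visited at rate at most $\Gamma u$. A finite queue carries all its traffic, so $\lambda_{ij}\le\Gamma u$ outside $S$. Arrivals to $S$ have no effect and are ignored.

For one ONU, put

$$w(q)=\sum_jb_j(q_j\wedge\ell_j),\qquad h(q,\sigma)=\mathbf 1_{\{\sigma=\mathsf F\}}(\Delta+w(q)).$$

**Proposition 6.** *Let $f=\mathbf 1_{\{\sigma=\mathsf F\}}\phi(q\wedge\ell)$ with $|\phi|\le1$. If $\alpha$ is small enough, depending only on $\mathcal T$, then*

$$uRf(x,x')+R(\mathcal Af)(x,x')\le\Gamma(1+|q-q'|),$$

*and $uRh(x,x^+)\le w(q)+\Gamma u$ for every free $x$. For ONU $i$, as $t\to\infty$,*

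$$P_t\mathcal Af(o)\to0,\qquad uP_th(o)\to1-\theta\bar\nu_i^S.$$

*Proof.* Couple two copies $Y,Y'$ with the same arrivals and the same clock of rate $u$. If they are in the same visit phase, they move together. If they start visits together with equal $q\wedge\ell$, they enter the same phase. Otherwise their phases move independently. Summing over finite queues, put

$$V=\sum_jb_j|q_j-q_j'|,\qquad g=\sum_jb_j|q_j\wedge\ell_j-q_j'\wedge\ell_j|,$$

$$I_1=\mathbb E\int_0^t\mathbf 1_{\{\sigma\ne\sigma'\}}ds,\qquad I_2=u\,\mathbb E\int_0^t\mathbf 1_{\{\sigma=\sigma'=\mathsf F\}}\,g\,ds.$$

If both copies are free, a ring of the clock decreases $V$ by exactly $g$. If only one is free, a ring increases $V$ by at most $\Gamma$. Nothing else changes $V$. Therefore

$$\mathbb EV_t+I_2\le V_0+\Gamma uI_1.$$

Now consider the bounded nonnegative function $\mathbf 1_{\{\sigma\ne\sigma'\}}(m(\sigma)+m(\sigma'))$. Its drift is at most $-1+\Gamma u$ when the phases differ, at most $\Gamma ug$ when both copies are free, and zero otherwise. Hence $(1-\Gamma u)I_1\le\Gamma+\Gamma I_2$. For small $u$, the two inequalities give, uniformly in $t$,

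$$
I_1\le\Gamma(1+V_0),\qquad\mathbb EV_t+I_2\le V_0+\Gamma u(1+V_0). \tag{20}
$$

Let $\mathcal D$ be the set of pairs in which the phases differ, or both copies are free and $g>0$. Positive values of $g$ are at least $1/\Gamma$. Since $f(Y)-f(Y')$ vanishes outside $\mathcal D$, (20) gives the bound on $uRf$.

When both copies are free, $|h(Y)-h(Y')|\le g$. Thus $uRh\le\sup_t(I_2+\Gamma uI_1)$. For the pair $(x,x^+)$ we have $V_0\le w(q)$, and the bound on $uRh$ follows.

Next,

$$R(\mathcal Af)=\int_0^\infty\Big|\frac d{dt}\mathbb E\big(f(Y_t)-f(Y_t')\big)\Big|\,dt$$

is at most the expected total variation of $f(Y)-f(Y')$. This difference changes only at a jump from a state of $\mathcal D$ or at an entrance into $\mathcal D$. The number of entrances is at most one more than the number of such jumps. The jump rate is at most $\Gamma$ when the phases differ, and at most $\Gamma u$ when both copies are free. Hence $R(\mathcal Af)\le\Gamma\sup_t(1+I_1+I_2)$, as required.

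We turn to the limits. The derivative of $P_tf(o)$ is $\mathcal AP_tf(o)$. This is a finite linear combination of differences that are integrable in $t$, so $P_tf(o)$ converges. The same argument applies to $P_t\mathcal Af(o)$. Being the derivative of a bounded function, it has limit zero.

In particular, the visit rate and carried loads of the isolated ONU have limits $v$ and $\varphi_j\le d_jv$. For a finite queue, $b_j\mathbb Eq_j(t)/t\to\rho_j-\varphi_j\ge0$. By (20), the martingale $s\mapsto\mathbb E[q_j(t)\mid Y_s]$ has bounded jumps, so $\operatorname{Var}q_j(t)=O(t)$. If $\varphi_j<\rho_j$, then $q_j(t)\to\infty$ in probability, and so $\varphi_j=d_jv$. Thus $\varphi_j=\min(\rho_j^S,d_jv)$ for every queue.

Finally, the drift of the bounded function $m(\sigma)$ gives

$$1-\theta v=\lim_{t\to\infty}uP_th(o)=\Delta v+\sum_j\varphi_j.$$

So $v$ solves (3), and $v=\bar\nu_i^S$. ∎

*Proof of Proposition 3 under (B).* Vectors on $\Sigma$ are given the $\ell^1$ norm. If $x$ is free, let $a_i(x)$ be the law of the first phase of a visit to ONU $i$ in state $x$. Otherwise let $a_i(x)=0$. Let $y$ be the empirical distribution of the phases of the $L$ wavelengths. Put

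$$p=\frac1{N-L}\sum_ia_i(X_i),\qquad H=\sum_ih_i(X_i)=(N-L)\,p\cdot m.$$

**Step 1: $p$ varies slowly.** Let $\omega=\sup_{0\le s\le1}\mathbb E|p(s)-p(0)|$. By (11) and Dynkin's formula,

$$\omega\le\frac1{N-L}\mathbb E\Big|\sum_i\mathcal Aa_i(X_i)\Big|+\mathbb E|U-u|+O(N^{-1/2}).$$

Apply Propositions 4 and 6 to the coordinates of $\mathcal Aa_i$. This gives

$$
\omega\le\Gamma\,\mathbb E|U-u|+O(N^{-1/2}). \tag{21}
$$

**Step 2: the wavelengths follow $p$.** Let $\mathsf T$ be the subgenerator of the visit phases. Then $Q_p=\mathsf T+e\,p$ is the generator of a wavelength that starts every visit with law $p$. Its invariant law is

$$\pi_p=\frac{p(-\mathsf T)^{-1}}{p\cdot m}.$$

This law is $\Gamma$-Lipschitz in $p$, and $\pi_p\cdot e=1/(p\cdot m)$.

Some phase has $p$-mass at least $1/|\Sigma|$. From any starting phase, the wavelength is in that phase at time 1 with probability at least $1/\Gamma$. So $\exp(Q_p)$ contracts vectors of sum zero by a factor $1-1/\Gamma$, uniformly in $p$.

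In the network, $\mathcal Gy=yQ_p+O(1/N)$, and $y$ makes jumps of size $O(1/N)$ at rate $O(N)$. Variation of constants with the matrix $Q_{p(0)}$ gives

$$\mathbb E\big|y(1)-y(0)\exp(Q_{p(0)})\big|\le\Gamma\omega+O(N^{-1/2}).$$

It follows that

$$\mathbb E|y(1)-\pi_{p(1)}|\le(1-1/\Gamma)\,\mathbb E|y(0)-\pi_{p(0)}|+\Gamma\omega+O(N^{-1/2}).$$

By stationarity, $\mathbb E|y-\pi_p|\le\Gamma\omega+O(N^{-1/2})$. Now $U=(L/K)\,y\cdot e$ and $L\le\Gamma u(N-L)$. Using (21), we obtain

$$
\mathbb E|UH-L|\le\Gamma u(N-L)\,\mathbb E|U-u|+O(\sqrt N). \tag{22}
$$

**Step 3: conclusion.** By Proposition 6 and (4), $u\sum_i\bar h_i=L$. Propositions 4 and 6 therefore give

$$
\mathbb E|uH-L|\le\mathbb E\Big[|U-u|\sum_{i\ \mathrm{free}}(w_i(q_i)+\Gamma u)\Big]+O(\sqrt N). \tag{23}
$$

The sum of (22) and (23) bounds $\mathbb E[|U-u|H]$. Since $H=\sum_{i\ \mathrm{free}}(\Delta_i+w_i(q_i))$, the terms in $w_i$ cancel. What remains is

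$$(N-L)(\Delta_{\min}-\Gamma u)\,\mathbb E|U-u|\le C\sqrt N.$$

Choose $\alpha$ so that Proposition 6 applies and $\Gamma u\le\Delta_{\min}/2$. This completes the proofs of Proposition 3 and of the theorem. ∎

## 5. Evaluation of the error

The order of the bound on $U$ cannot be improved.

**Proposition 7.** *Assume (A), and suppose that $\sum_i\min(\rho_i,c_{i1})\ge\epsilon N$. For all large $N$, every equilibrium satisfies $\mathbb E|U-1/\theta^*|\ge c/\sqrt N$.*

*Proof.* Condition on $\mathcal S=S$ and use the notation of Section 4.2. The quantity $\bar B=L-(N-L)\Delta/\theta_S$ increases with $S$, so $\bar B\ge\epsilon N$.

We know that $\mathbb E|\beta|=O(\sqrt N)$. By (15) and (17), $\mathbb E|\mathcal GB|=O(\sqrt N)$. For each integer $k\ge0$, stationarity of $|B-k|$ gives

$$\mu k\,\mathbb P(B=k)\le\mathbb E|\mathcal GB|.$$

Thus $\mathbb P(B=k)=O(N^{-1/2})$ for $k\ge\epsilon N/2$. For smaller $k$, Markov's inequality for $|\beta|$ gives the same bound. Hence any interval of length $c\sqrt N$ contains $B$ with probability at most $1/2$. The result follows from $U=\gamma(L-B)/K$. ∎

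This lower bound concerns fluctuations of the visit rate. The capacity is a time average, and its error may be smaller.

## 6. Conclusion

Under (A) or (B), the capacity formula of [1] holds for finite networks with positive overhead, up to an error $O(N^{-1/2})$. The same equations give the throughput of each queue in overload. Under (A), the capacity therefore depends asymptotically on the arrival processes only through their rates.

We have not proved the formula in all the generality considered in [1]. With positive overhead, our results do not cover periodic polling, several transmitters per ONU, or grants limited in time rather than in packets. Exactly deterministic durations are also excluded. They can be approximated by phase-type laws under (B), but $\alpha$ and $C$ depend on the approximation. Heterogeneous types with $L/N>\alpha$ remain open.
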